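# THE MINIMAX RATE OF SEMANTIC ENTROPY FOLLOWS FROM PARSEVAL'S IDENTITY: A SHORT PROOF UNDER A NOISY JUDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic entropy measures how widely a language model's answers are spread over meanings. Suppose that $n$ answers carry at most three meanings and are seen only through a judge, which calls two answers equivalent with probability $q+\Delta$ if their meanings agree and $q$ if not. Anonymous (2026) proved that for $q\in[q_0,1-q_0]$ and $n\Delta^2\le c_1(q_0)$ the minimax squared risk has order $\min\{1,(n^3\Delta^4)^{-1/2}\}$. Almost all of that proof is spent on the lower bound, chiefly on the Fisher information of the verdict graph. We give a short, elementary proof of the whole theorem, on the same region and with better constants, both explicit. We fix a test and differentiate its mean along a segment of distributions. Telescoping gives an exact formula for the derivative, and Parseval's identity bounds it. No posterior, score or concentration estimate is needed, and one argument covers both branches of the rate.

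## 1 INTRODUCTION

A language model that is unsure about a question tends to give answers that differ in meaning. Semantic entropy quantifies this by the entropy of the law $\theta$ of those meanings (Kuhn et al., 2023). It must be estimated from a judge's verdicts on pairs of answers, and a noisy judge turns these verdicts into a stochastic block model with unknown block proportions $\theta$.

Anonymous (2026) found the minimax risk for three meanings and a weak judge. The upper bound comes from two moments. The lower bound is harder, because it compares two distributions near a vertex of the simplex whose graphs can both be far from Erdős–Rényi. A second-moment calculation against an Erdős–Rényi reference therefore misses the rate. The original proof instead rewrites the score through local posteriors and bounds its variance, in eight parts and some thirty intermediate statements.

We work with the mean of a test. Given the meanings, this mean is a polynomial in the edge probabilities that is affine in each of them, and Parseval's identity controls all its derivatives at once.

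**Contributions.**

- We prove that if $\sum_c\theta_c^2=\sum_c\theta_c'^2$ and the judge is weak, the two graph laws are within total variation $O\big(n^{3/2}\Delta^2\sum_c|\theta_c^2-\theta_c'^2|\big)$, for any number of meanings (Theorem 4). The proof consists of one identity and one application of Cauchy–Schwarz.
- We deduce the main theorem of Anonymous (2026), Corollary 3 there, under its exact hypotheses (Theorem 3). Appendix C below replaces Appendices C and D of that paper. The lower constant, left unevaluated there, becomes explicit.
- To keep the account self-contained, we include short proofs of the upper bound, the consistency threshold and the failure of recovery.

## 2 RELATED WORK

**Semantic entropy under a noisy judge.** The quantity is due to Kuhn et al. (2023) and was developed by Farquhar et al. (2024). Liu (2026) analyses a clustering estimator in the present observation model.

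**The closest prior result.** The theorem reproved here belongs to Anonymous (2026). We take from that paper the estimator, the plan of the upper bound, the least-favourable pair, and the idea of joining the pair at constant edge density. We use none of its results. Its lower bound combines a Glauber identity, a Rao–Blackwell sweep, exponential moments of local fields and blockwise Efron–Stein estimates, with a separate $\chi^2$ argument for bounded $n^3\Delta^4$. Our contribution is Theorem 4 and its proof, which replace all of these.

**Later lower bounds.** Yu & Liu (2026a) obtain the rate for any number of meanings, for large $n$ on the smaller windows $n\Delta^2\le n^{-\kappa}$. They use higher-order sweeps of the score, with motif expansions, Cauchy estimates and remainder bounds. Related information inequalities treat other judges on such windows (Yu & Liu, 2026b; Liu et al., 2026a;b). Letting the channel move along a path and return to its starting value, as we do with $q$, appears in Liu et al. (2026a).

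**The toolbox.** The moment identities appear in Ambroise & Matias (2012), projection onto valid moments in Wu & Yang (2020), and the integral representation of entropy in Jozsa & Mitchison (2015). Parseval's identity for biased bits is standard (O'Donnell, 2014, Chapter 8), and our telescoping is the usual hybrid argument. Expanding a statistic in the independent variables underlying a planted model is an idea from low-degree lower bounds (Schramm & Wein, 2022; Sohn & Wein, 2025). Rush et al. (2022) and Skeja et al. (2026) give low-degree bounds for pairs of planted models, whereas our test has arbitrary degree. The weights in Lemma C.1 were suggested by the $L^2$ bound for the divergence operator of discrete Malliavin calculus (Privault, 2008).

## 3 SETUP AND THE ESTIMATOR

**Model.** Let $\Theta_K$ be the set of probability vectors on $\{1,\dots,K\}$, with zero coordinates allowed. Throughout, $n\ge3$ and the channel $0\le q<p:=q+\Delta\le1$ is known. The meanings $Z_1,\dots,Z_n$ are i.i.d. with law $\theta$. Given $Z$, the verdicts $A_{ij}=A_{ji}$ are independent, with

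$$A_{ij}\sim\mathrm{Bern}\big(q+\Delta\mathbf 1\{Z_i=Z_j\}\big),\qquad i<j.$$

Write $Q_\theta$ for the law of $A$ and $H(\theta):=-\sum_c\theta_c\log\theta_c$. The minimax risk over all possibly randomized functions of $A$ is

$$R_n^*:=\inf_{\widehat H}\sup_{\theta\in\Theta_3}\mathbb E_\theta\big(\widehat H-H(\theta)\big)^2.$$

Let $P_k:=\sum_c\theta_c^k$. On $\Theta_3$ the elementary symmetric polynomials are $e_2=(1-P_2)/2$ and $e_3=(1-3P_2+2P_3)/6$. Put

$$N:=n^3\Delta^4,\qquad \rho:=\frac{\max\{p(1-p),q(1-q)\}}{\Delta^2},\qquad V_n:=\frac1n+\frac{\rho}{n^2}+\frac{\rho^2}{n^3}.$$

**The estimator.** Let $X_{ij}:=(A_{ij}-q)/\Delta$. A *wedge* is a set of two distinct pairs $ij,ik$ that share an answer.

1. Let $\widehat P_2$ be the average of $X_{ij}$ over pairs, and $\widehat P_3$ the average of $X_{ij}X_{ik}$ over wedges.
2. Choose $\widetilde\theta\in\Theta_3$ whose moments $(P_2,P_3)$ are nearest to $\widehat P:=(\widehat P_2,\widehat P_3)$ in the Euclidean norm.
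3. Return $\widehat H:=H(\widetilde\theta)$.

This is Algorithm 1 of Anonymous (2026), where the wedge average is expressed through squared degrees.

**A non-asymptotic upper bound.** The following lemma also supplies the entropy gap for the lower bound.

**Lemma 1** (proved in Appendix B). *For $\theta\in\Theta_3$ let $g_\theta(u):=\prod_c(u+\theta_c)=u^3+u^2+e_2u+e_3$. For all $\theta,\theta'\in\Theta_3$,*

$$H(\theta')-H(\theta)=\int_0^\infty\log\frac{g_{\theta'}(u)}{g_\theta(u)}\,\mathrm du,\tag{1}$$

*and $|H(\theta')-H(\theta)|\le\pi\sqrt D$, where $D:=\max_{k=2,3}|e_k(\theta')-e_k(\theta)|$.*

**Theorem 2** (proved in Appendix B). *For every channel and every $\theta\in\Theta_3$,*

$$\mathbb E_\theta\big(\widehat H-H(\theta)\big)^2\le\min\big\{(\log3)^2,\ 46\,V_n^{1/2}\big\}.$$

## 4 THE MINIMAX RATE

For $q_0\in(0,1/2]$ we keep the original constants $v_0:=\frac{q_0}2(1-\frac{q_0}2)$ and $c_1:=\min\{q_0^2/4,\ v_0/20\}$. Note that $v_0\le3/16$ and $c_1<1/100$.

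### 4.1 THE RATE

**Theorem 3** (proved in Appendix C). *If $q\in[q_0,1-q_0]$, $n\ge3$ and $n\Delta^2\le c_1$, then*

$$\frac{v_0}{4800}\min\big\{1,(n^3\Delta^4)^{-1/2}\big\}\ \le\ R_n^*\ \le\ 12\min\big\{1,(n^3\Delta^4)^{-1/2}\big\}.$$

*The estimator of Section 3 achieves the upper bound.*

Both constants improve on the original statement. Its upper constant exceeds $20$, and its lower constant is at most $v_0^2(\log2)^2/576<v_0/4800$. The lower bound rests on the following comparison.

**Theorem 4** (proved in Appendix C). *Suppose that $s(1-s)\ge v>0$ for all $s\in[q,q+\frac32\Delta]$, and put*

$$\lambda:=\Delta^2/v,\qquad L:=\sqrt2\,n^{3/2}\lambda\exp(n\lambda).\tag{2}$$

*For every $K$ and all $\theta,\theta'\in\Theta_K$ with $P_2(\theta)=P_2(\theta')$,*

$$\mathrm{TV}(Q_\theta,Q_{\theta'})\le\frac L2\sum_c\big|\theta_c^2-\theta_c'^2\big|.$$

**Corollary 5** (proved in Appendix C). *Along any sequence of channels with $q_n\in[q_0,1-q_0]$, we have $R_n^*\to0$ if and only if $n^3\Delta_n^4\to\infty$.*

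### 4.2 WHERE THE EXPONENT COMES FROM

Take $(1-2a,a,a)$ and the two-meaning distribution with the same $P_2$. Their entropies differ by order $a$, while their squared coordinates differ only by order $a^2$. Theorem 4 allows $a^2\asymp N^{-1/2}$, which is the rate. Two observations explain that theorem.

**Why squared masses appear.** Giving answer $i$ the meaning $c$ changes the pair $ij$ only if $j$ also has meaning $c$, which happens with probability $\theta_c$. Along a path, the velocity $\dot\theta_c$ therefore enters only through $\theta_c\dot\theta_c$, half the velocity of $\theta_c^2$.

**Why $n^3\Delta^4$ appears.** At constant edge density, the terms involving a single pair cancel. Each remaining term involves a pair and at least one adjacent pair. The order $n^3$ wedges contribute $n^3\Delta^4$ to a sum of squares, and each further adjacent pair costs a factor of order $n\Delta^2$.

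## 5 ESTIMATION WITHOUT RECOVERY

The rate does not depend on this section. For completeness we reprove Propositions 7 and 8 of Anonymous (2026) by a standard change of measure.

**Proposition 6** (proved in Appendix D). *Let $0<q<1$, $\theta\in\Theta_3$, $\theta_*:=\max_c\theta_c$ and $\eta:=(n-1)\Delta^2/(q(1-q))$. All possibly randomized estimators $\widehat Z_1(A,Z_2,\dots,Z_n)$ and $\widehat Z(A)$ satisfy, respectively,*

$$\mathbb P(\widehat Z_1\ne Z_1)\ge1-\theta_*-\sqrt{\eta/2},\qquad \mathbb E\,\ell(\widehat Z,Z)\ge1-\theta_*-\sqrt{\frac\eta4+\frac{\log6}{2n}},$$

*where $\ell(\widehat Z,Z):=\min_{\sigma\in S_3}\frac1n\sum_i\mathbf 1\{\sigma(\widehat Z_i)\ne Z_i\}$.*

For $q\in[q_0,1-q_0]$ and $\Delta=n^{-\gamma}$ with $1/2<\gamma<3/4$, the risk $R_n^*\asymp n^{(4\gamma-3)/2}$ tends to zero. So does $\eta$, and guessing the likeliest meaning is asymptotically optimal for both recovery problems.

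## 6 CONCLUSION

The three-meaning rate can be proved without analysing the posterior of the meanings. After conditioning on them, Parseval's identity bounds both the variance of the estimator and the power of every test.

**Limitations.** Theorem 4 uses only the equality of $P_2$, so it does not yield the sharp rates of Yu & Liu (2026a) for four or more meanings. We do not revisit calibration or query design, and the constants are not optimized.

## A NOTATION AND PARSEVAL'S IDENTITY

The letter $\alpha$ denotes an unordered pair of answers, and $S$ a set of such pairs. For a vector $x=(x_\alpha)$ with entries in $[0,1]$, let $B$ be the graph with independent entries $B_\alpha\sim\mathrm{Bern}(x_\alpha)$. For a real function $f$ on graphs, put

$$F(x):=\mathbb Ef(B).$$

This polynomial is affine in each coordinate and equals $f$ on $0/1$ vectors. With $\partial_S:=\prod_{\alpha\in S}\partial/\partial x_\alpha$, Taylor's formula for any such polynomial reads

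$$F(y)=\sum_S\partial_SF(x)\prod_{\alpha\in S}(y_\alpha-x_\alpha).\tag{3}$$

Take $y=B$. The products belonging to two distinct sets are orthogonal, because some independent centred factor occurs in only one of them. This gives Parseval's identity,

$$\mathbb Ef(B)^2=\sum_S\big(\partial_SF(x)\big)^2\prod_{\alpha\in S}x_\alpha(1-x_\alpha).\tag{4}$$

Omitting the term $S=\emptyset$ gives $\mathrm{Var}f(B)$.

## B PROOFS FOR THE UPPER BOUND

### B.1 Proof of Lemma 1

For $s\in[0,1]$, as $U\to\infty$,

$$\int_0^U\log(u+s)\,\mathrm du=U\log U-U+s(1+\log U)-s\log s+O(1/U).$$

Sum over the coordinates of $\theta'$ and subtract the sum over those of $\theta$. The terms affine in $s$ cancel, which proves (1).

Both $g_\theta(u)$ and $g_{\theta'}(u)$ are at least $u^2(u+1)$, and they differ by at most $D(u+1)$. Hence, integrating by parts,

$$|H(\theta')-H(\theta)|\le\int_0^\infty\log\Big(1+\frac D{u^2}\Big)\mathrm du=\int_0^\infty\frac{2D}{u^2+D}\,\mathrm du=\pi\sqrt D.\qquad\square$$

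### B.2 Proof of Theorem 2

*Step 1 (the labels).* For $k=2,3$, the conditional mean $\mathbb E[\widehat P_k\mid Z]$ is the fraction of $k$-sets of answers that share one meaning. Its expectation is $P_k$. A U-statistic of order $k$ in $n$ i.i.d. variables has variance at most $k/n$ times that of its kernel (Hoeffding, 1948). So this fraction has variance at most $k/(4n)$.

*Step 2 (the noise).* Condition on $Z$ and apply (4) to $f=\widehat P_k$ at $x=\mathbb E[A\mid Z]$. Here $F$ is obtained by substituting $x$ for $A$. Let $M:=\binom n2$. There are $(n-2)M$ wedges, and each pair lies in $2(n-2)$ of them.

For $\widehat P_2$, the $M$ first derivatives equal $1/(M\Delta)$. For $\widehat P_3$, they lie in $[0,2/(M\Delta)]$, and each wedge has second derivative $1/((n-2)M\Delta^2)$. All other derivatives vanish. With $P:=(P_2,P_3)$, the law of total variance gives

$$\mathbb E\|\widehat P-P\|^2\le\frac5{4n}+\frac{5\rho}M+\frac{\rho^2}{(n-2)M}\le15V_n,$$

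where we used $M\ge n^2/3$ and $n-2\ge n/3$.

*Step 3 (the entropy).* The moments of $\widetilde\theta$ are at least as close to $\widehat P$ as $P$ is, so they lie within $2\|\widehat P-P\|$ of $P$. Both $e_2$ and $e_3$ are $\frac{\sqrt{13}}6$-Lipschitz in the moments. By Lemma 1,

$$\mathbb E\big(\widehat H-H(\theta)\big)^2\le\frac{\pi^2\sqrt{13}}3\,\mathbb E\|\widehat P-P\|\le\frac{\pi^2\sqrt{195}}3V_n^{1/2}\le46V_n^{1/2}.$$

The bound $(\log3)^2$ holds because both entropies lie in $[0,\log3]$. $\square$

## C PROOF OF THE MATCHING LOWER BOUND

### C.1 Moving each derivative locally

**Lemma C.1.** *Let $|f|\le1$, let $x_\alpha(1-x_\alpha)\ge v>0$ for all $\alpha$, and define $\lambda$ and $L$ by (2). For each pair $\alpha$, let $y^\alpha$ be a vector with $\|y^\alpha-x\|_\infty\le\Delta$ that agrees with $x$ on all pairs disjoint from $\alpha$. Then*

$$\Delta\sum_\alpha\big|\partial_\alpha F(y^\alpha)-\partial_\alpha F(x)\big|\le L.$$

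*Proof.* Exactly $m:=2(n-2)$ pairs share one answer with $\alpha$. Write $S\sim\alpha$ if $S$ consists of $\alpha$ and a nonempty set of these pairs. The polynomial $\partial_\alpha F$ does not involve the coordinate $\alpha$. Applying (3) to it bounds the left-hand side by $\sum_{S\sim\alpha}\Delta^{|S|}|\partial_SF(x)|$, where the sum runs over both $\alpha$ and $S$. By Cauchy–Schwarz, the square of this sum is at most

$$\Bigg(\sum_{S\sim\alpha}\frac{v^{|S|}(\partial_SF(x))^2}{|S|}\Bigg)\Bigg(\sum_{S\sim\alpha}|S|\,\lambda^{|S|}\Bigg).$$

Each $S$ occurs with at most $|S|$ choices of $\alpha$, so the first factor is at most $1$ by (4). Since $k+1\le2k$ for $k\ge1$, the second factor is

$$\binom n2\sum_{k=1}^m\binom mk(k+1)\lambda^{k+1}\le n^2m\lambda^2(1+\lambda)^{m-1}\le2n^3\lambda^2\exp(2n\lambda)=L^2.\qquad\square$$

### C.2 Proof of Theorem 4

*Step 1 (a segment at constant edge density).* For $t\in[0,1]$ put

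$$\theta(t):=(1-t)\theta+t\theta',\qquad q(t):=q+\Delta\big(P_2(\theta)-P_2(\theta(t))\big).$$

Because $P_2(\theta)=P_2(\theta')$, we have $q(t)=q+\Delta t(1-t)\|\theta'-\theta\|^2$. Thus $q(0)=q(1)=q$ and $q\le q(t)\le q+\Delta/2$. With $\dot\theta_c=\theta'_c-\theta_c$ and $w_c:=\theta_c(t)\dot\theta_c$,

$$\sum_c\dot\theta_c=0,\qquad\dot q=-2\Delta\sum_cw_c.\tag{5}$$

Let $f$ be the sign of $Q_{\theta'}-Q_\theta$, and let $F$ be its polynomial from Appendix A. Draw $Z_1,\dots,Z_n$ independently from $\theta(t)$, and set

$$x_{ij}:=q(t)+\Delta\mathbf 1\{Z_i=Z_j\},\qquad\phi(t):=\mathbb EF(x).$$

Then $\phi$ is a polynomial in $t$, and $\phi(1)-\phi(0)=2\,\mathrm{TV}(Q_\theta,Q_{\theta'})$. Let $x^{i\to c}$ be the vector $x$ with $Z_i$ replaced by $c$. Differentiating $q(t)$ and each factor of the label probability $\prod_i\theta_{Z_i}(t)$ gives

$$\phi'(t)=\dot q\sum_{i<j}\mathbb E\,\partial_{ij}F(x)+\sum_i\sum_c\dot\theta_c\,\mathbb EF(x^{i\to c}).\tag{6}$$

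*Step 2 (telescoping).* Let $0$ be a new meaning that no other answer has, so that $x^{i\to0}$ equals $q(t)$ on all pairs containing $i$. Pass from $x^{i\to0}$ to $x^{i\to c}$ by adding $\Delta$ to the coordinates $ij$ with $Z_j=c$, in increasing order of $j$. If $Z_j=c$, the vector just before the step at $j$ is $y=y^{ijc}$, defined for every $Z$ by

$$y_{ij}=q(t),\qquad y_{ik}=q(t)+\Delta\mathbf 1\{k<j,\ Z_k=c\},\qquad y_{jk}=q(t)+\Delta\mathbf 1\{Z_k=c\},\qquad y_{kl}=x_{kl},$$

where $k,l\notin\{i,j\}$. Since $F$ is affine in each coordinate,

$$F(x^{i\to c})=F(x^{i\to0})+\Delta\sum_{j\ne i}\mathbf 1\{Z_j=c\}\,\partial_{ij}F(y^{ijc}).$$

The vector $y^{ijc}$ does not depend on $Z_j$, so taking expectations turns the indicator into $\theta_c(t)$. Substitute this into (6) and use (5). The terms $F(x^{i\to0})$ cancel, and we obtain

$$\boxed{\ \phi'(t)=\sum_cw_c\ \mathbb E\Big[\Delta\sum_{i\ne j}\big(\partial_{ij}F(y^{ijc})-\partial_{ij}F(x)\big)\Big]\ }\tag{7}$$

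with the inner sum over ordered pairs.

*Step 3 (integration).* Fix $Z$ and $c$. All entries of $x$ and $y^{ijc}$ lie in $\{q(t),q(t)+\Delta\}\subset[q,q+\frac32\Delta]$, and the two vectors agree on pairs disjoint from $\{i,j\}$. Apply Lemma C.1 once to the terms with $i<j$ and once to those with $i>j$. Then (7) gives $|\phi'(t)|\le2L\sum_c|w_c|$. Finally, $2w_c$ is the derivative of the monotone function $\theta_c(t)^2$, so

$$2\,\mathrm{TV}(Q_\theta,Q_{\theta'})\le\int_0^1|\phi'(t)|\,\mathrm dt\le L\sum_c\big|\theta_c'^2-\theta_c^2\big|.\qquad\square$$

### C.3 Proof of Theorem 3

*Step 1 (the pair).* Define $a>0$ by $a^2:=\frac{v_0}{24}\min\{1,N^{-1/2}\}$, so that $a\le1/6$. Then

$$2a(1-2a)\le2a-3a^2\le3a(1-3a),$$

so some $b\in[2a,3a]$ satisfies $b(1-b)=2a-3a^2$. The distributions

$$\theta:=(1-b,\,b,\,0),\qquad\theta':=(1-2a,\,a,\,a)$$

both have $e_2=2a-3a^2$, and hence the same $P_2$.

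*Step 2 (total variation).* The three numbers $\theta_c^2-\theta_c'^2$ sum to zero, and only the second is positive. Their absolute values therefore sum to $2(b^2-a^2)\le16a^2$.

From $n\ge3$ and $n\Delta^2\le q_0^2/4$ we get $\Delta\le q_0/3$. Hence $[q,q+\frac32\Delta]\subset[q_0/2,1-q_0/2]$, and Theorem 4 applies with $v=v_0$. Since $n\lambda\le1/20$, we have $L\le\frac32\sqrt N/v_0$. Therefore

$$\mathrm{TV}(Q_\theta,Q_{\theta'})\le12a^2\sqrt N/v_0\le\tfrac12.$$

*Step 3 (the entropy gap).* We have $g_{\theta'}-g_\theta=a^2(1-2a)\ge\frac23a^2$, so the integrand in (1) is positive. For $0<u\le a$ we also have $g_\theta(u)\le a^3+a^2+(2a-3a^2)a\le3a^2$. Thus

$$\omega:=H(\theta')-H(\theta)\ge a\log\tfrac{11}9\ge a/5.$$

*Step 4 (Le Cam's two-point argument).* Every real $h$ satisfies $(h-H(\theta))^2+(h-H(\theta'))^2\ge\omega^2/2$. For any estimator, randomized or not, the risks at $\theta$ and $\theta'$ therefore sum to at least

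$$\frac{\omega^2}2\sum_A\min\{Q_\theta(A),Q_{\theta'}(A)\}=\frac{\omega^2}2\big(1-\mathrm{TV}(Q_\theta,Q_{\theta'})\big)\ge\frac{\omega^2}4.$$

Hence $R_n^*\ge\omega^2/8\ge a^2/200=\frac{v_0}{4800}\min\{1,N^{-1/2}\}$.

*Step 5 (the upper bound).* Since $\rho\le1/(4\Delta^2)$, we have $NV_n\le(n\Delta^2+\frac14)^2\le0.26^2$. Theorem 2 then bounds the risk of $\widehat H$ by $\min\{(\log3)^2,\ 12N^{-1/2}\}\le12\min\{1,N^{-1/2}\}$. $\square$

### C.4 Proof of Corollary 5

For every channel, $V_n\le\frac1n+\frac1{4\sqrt{nN}}+\frac1{16N}$. So $N\to\infty$ implies $R_n^*\to0$ by Theorem 2. If instead $N$ is bounded along a subsequence, then $n\Delta^2=\sqrt{N/n}\to0$ along it. Theorem 3 eventually applies and keeps $R_n^*$ bounded away from zero on that subsequence. $\square$

## D PROOFS FOR THE SEPARATION FROM RECOVERY

*Proof of Proposition 6.* Let $\mathbb P_0$ be the joint law of $(Z,A)$ after a fixed set of $r$ verdicts has been replaced by independent $\mathrm{Bern}(q)$ variables. Since $\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le\Delta^2/(q(1-q))$, conditioning on $Z$ gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le r\eta/(n-1)$. An independent random seed does not change this divergence.

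*One answer.* Replace the $n-1$ verdicts on answer $1$. Under $\mathbb P_0$ the meaning $Z_1$ is independent of $\widehat Z_1$, so they agree with probability at most $\theta_*$. By Pinsker's inequality, this probability is larger by at most $\sqrt{\eta/2}$ under $\mathbb P$.

*The whole partition.* Replace all verdicts, and put $G:=n(1-\ell(\widehat Z,Z)-\theta_*)$. Under $\mathbb P_0$, given $\widehat Z$, the number of matches for each of the six permutations is a sum of $n$ independent indicators with means at most $\theta_*$. Hoeffding's lemma gives $\mathbb E_0\exp(sG)\le6\exp(ns^2/8)$ for $s>0$. By Jensen's inequality,

$$s\,\mathbb EG\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0\exp(sG)\le\frac{n\eta}2+\log6+\frac{ns^2}8.$$

Dividing by $ns$ and minimizing over $s$ yields $\mathbb EG/n\le\sqrt{\eta/4+(\log6)/(2n)}$, which is the second claim. $\square$
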